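# Converting Structural Causal Models into Graph Neural Networks of Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zečević et al. (2021) showed that every structural causal model (SCM) can be written as a layer of a graph neural network (GNN). We determine how much the messages of such a layer must carry when all functions are continuous and parents reach a node only through summed messages. For variables in $\mathbb R^k$ and maximum in-degree $\Delta$, the answer depends on the rung of Pearl's hierarchy. One scalar message function, the same for all graphs and models, exactly reproduces every interventional distribution of every SCM with positive continuous conditional densities. Reproducing counterfactuals exactly takes messages of dimension $k\Delta$: this always suffices, and it is necessary already for polynomial equations with additive Gaussian noise. For scalar variables the same threshold governs uniform approximation. Further rounds of message passing save a constant factor and no more. As a by-product we improve the lower bound of Syed et al. (2026) on the latent dimension of Deep Sets.

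## 1 Introduction

A causal model should predict what an action does to a population, and also what a different action would have done to a given individual. These are the interventional and counterfactual rungs of Pearl's hierarchy (Pearl, 2009; Bareinboim et al., 2022). An SCM answers both kinds of question by computing each variable from its parents in a graph. A GNN also computes each node from its neighbors, so it is natural to ask which GNNs can stand in for an SCM.

Theorem 1 of Zečević et al. (2021) gives a first answer: for every SCM, some choice of feature spaces and shared functions makes a GNN layer equal to the structural equations. The theorem does not control the regularity of these functions. Its construction also places all interactions between parents in a remainder term that reads the parents directly, so the messages need not carry those interactions. Those authors point out a further difficulty, namely that one shared message function has to encode the mechanism on every edge. We remove the direct access, require continuity, and find the least message dimension for which the conversion remains possible.

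Our contributions are the following. (1) We show that dimension one suffices for all interventional distributions, with a message function that does not depend on the SCM. (2) We show that the optimal dimension for counterfactual distributions is exactly $k\Delta$. (3) We prove a lower bound of $k(\Delta-1)+1$ for uniform approximation, which is tight for $k=1$. (4) We show that the result in (1) fails without positive densities, and also without noise in the messages. (5) For any number of rounds, we place the optimal total dimension between $k\lfloor\Delta/2\rfloor$ and $\frac23k\Delta+k+1$.

## 2 Background and Related Work

We fix notation and then review earlier work on causal models and on sum aggregation.

**Notation.** Throughout, $G$ is a directed acyclic graph on $\{1,\dots,d\}$ with parent sets $\mathrm{pa}(i)$ and maximum in-degree $\Delta\ge1$. Variables take values in $\mathbb R^k$, with Euclidean norm $|\cdot|$, closed balls $B_R$ about the origin, first basis vector $e_1$ and Lebesgue measure $\lambda$. A tuple $x=(x_1,\dots,x_n)\in(\mathbb R^k)^n$ has norm $\|x\|=\sum_j|x_j|$ and scalar coordinates $\xi_1,\dots,\xi_{kn}$. We call the $x_j$ its blocks.

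**Causal Inference.** An SCM on $G$ consists of equations $V_i:=f_i(V_{\mathrm{pa}(i)},U_i)$. We assume that the noises $U_i$ are independent with values in Polish spaces, and that the $f_i$ are continuous. An intervention replaces some equations, possibly none, by constants. An *$r$-world distribution* is the joint law of the solutions under $r$ interventions, all computed from the same noise. Two SCMs are *$\mathcal L_2$-equivalent* if all their one-world distributions agree. They are *$\mathcal L_3$-equivalent* if their $r$-world distributions agree for all $r$.

The *kernel* of node $i$ is the law $K_i(\cdot\mid x)$ of $f_i(x,U_i)$. By the truncated factorization, SCMs with the same graph and kernels are $\mathcal L_2$-equivalent.

**Neural-Causal Models.** Xia et al. (2021, 2023) prove counterfactual expressivity for variables with finite domains, using one network per node. The interventional guarantee of Zečević et al. (2021) is partial, in that it asks for agreement on a nonempty subset of the distributions. Sánchez-Martín et al. (2021) give conditions on the depth of a GNN decoder for approximating interventions and counterfactuals. Orujlu et al. (2026) obtain edge messages for continuous mechanisms on compact domains from Kolmogorov's superposition theorem. These results do not determine the least message dimension. Emadi (2026) separates the rungs for binary SCMs by a different resource, description length.

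**Graph Neural Networks.** A message-passing layer with sum aggregation (Gilmer et al., 2017) computes
$$\mathbf h_i=\phi\Big(\mathbf d_i,\sum_{j\in\mathrm{pa}(i)}\psi(\mathbf d_i,\mathbf d_j)\Big)\tag{1}$$
from node features $\mathbf d_i$. At one node this is a function $\phi(\sum_{j=1}^n\psi_j(x_j))$ with $\psi_j:\mathbb R^k\to\mathbb R^m$.

Kolmogorov's (1957) theorem represents every continuous function on a cube in this form with $m=2kn+1$. For $m=1$ and $n\ge2$ such functions are nowhere dense (Buck, 1982). When $k=1$ and all $\psi_j$ coincide, as in Deep Sets, Wagstaff et al. (2022) prove that approximating all symmetric functions requires $m\ge n$. The parents in an SCM are distinguishable, so the $\psi_j$ may differ. For that case the best bound we know of is $m\ge k(n-1)$, due to Syed et al. (2026). Both papers use the Borsuk–Ulam theorem: a continuous map $S^N\to\mathbb R^m$ with $m\le N$ identifies two antipodal points. Syed et al. reserve one input as a selector, and this costs them that input in the bound. We also use selectors, but choose the selecting input only after the antipodal pair has been found.

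## 3 The GNN-SCM Connection at Optimal Width

We first specify when a layer is itself an SCM.

**Definition 1 (GNN-SCM.)** Let $W_1,\dots,W_d$ be independent noises in Polish spaces, and let $\mathbf d_i=(i,V_i,W_i)$. A *GNN-SCM of width $m$* on $G$ is an SCM whose equations are a layer (1) of the form
$$V_i:=\phi\Big(i,W_i,\sum_{j\in\mathrm{pa}(i)}\psi(i,W_i,j,V_j)\Big),$$
where $\phi$ and $\psi$ are continuous and $\psi$ takes values in $\mathbb R^m$.

As in Zečević et al. (2021), the shared functions see node indices. Our lower bounds therefore hold even when every edge has its own message function. Our result on interventions needs a positivity condition.

**Definition 2 (Positivity.)** A kernel $K$ is *positive* if for every $R$ there is $c\ge1$ such that
$$c^{-1}\lambda(A)\le K(A\mid x)\le c\,\lambda(A)\qquad\text{for all }\|x\|\le R\text{ and all Borel }A\subseteq B_R .$$
An SCM is positive if all its kernels are.

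Any strictly positive, jointly continuous conditional density qualifies. In particular, every SCM with additive nondegenerate Gaussian noise is positive. We can now state the main result.

**Theorem 1 (Optimal GNN-SCM Conversion.)**

**(a)** *There is a continuous function $\psi^*:\mathbb N\times\mathbb R^k\to\mathbb R$, depending only on $k$, with the following property. For every positive SCM $\mathfrak C$ and every $\varepsilon>0$, there is a GNN-SCM of width one on the same graph such that*

- *its messages are $\psi^*(j,V_j+Z_i)$, where $Z_i$ is a component of $W_i$ that is uniform on $[0,1]^k$;*
- *it is $\mathcal L_2$-equivalent to $\mathfrak C$;*
- *each of its $r$-world distributions is within $r\varepsilon$ of that of $\mathfrak C$ in total variation.*

*Without positivity, the first and third properties can still be achieved.*

**(b)** *For every SCM on $G$ there is a GNN-SCM of width $k\Delta$ with $W_i=U_i$ and $\mathbf h_i=f_i$ for all $i$. In particular, the two are $\mathcal L_3$-equivalent.*

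**(c)** *Every $G$ carries a positive SCM, with polynomial equations and additive standard Gaussian noise, whose two-world distributions are not those of any GNN-SCM on $G$ of width less than $k\Delta$.*

*Proof outline (full proof in Appendices A.1–A.3).* For (a), the random shift $Z_i$ lets a node recover all its parents from one real number, except with small probability. The bias from these failures is then cancelled exactly by a countable mixture. Part (b) is elementary: each parent gets its own slot. For (c), two-world distributions force a single value of the noise to reproduce the whole structural equation, and Borsuk–Ulam rules this out. ∎

Width zero makes every variable independent of its parents, so the theorem determines both optima.

**Corollary 1 (Width Separates the Rungs.)** *For every $G$, the least width that suffices for all positive SCMs on $G$ is $1$ for $\mathcal L_2$-equivalence and $k\Delta$ for $\mathcal L_3$-equivalence.*

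On the interventional rung, then, the shared message function need not encode any mechanism. It can be fixed before the graph or the SCM is known.

## 4 GNN-based Causal Inference with Scalar Messages

We describe the four steps behind Theorem 1(a). Let $J\subset\mathbb N$ be a finite nonempty parent set and let $X=(\mathbb R^k)^J$. For $x\in X$ and $z\in\mathbb R^k$ write
$$S(x)=\sum_{j\in J}\psi^*(j,x_j),\qquad x\oplus z=(x_j+z)_{j\in J}.$$
A continuous scalar function of several variables cannot be injective, but it can be injective on a set of full measure. We obtain such a function by a category argument of the kind Kahane (1975) used for Kolmogorov's theorem.

**Lemma 1 (Almost Injective Sums.)** *There are compact sets $E_1\subseteq E_2\subseteq\dots\subseteq\mathbb R^k$ whose union $E$ has full Lebesgue measure, and a continuous $\psi^*$ with $\psi^*(j,v)\ge|v|$, such that $S$ is injective on $E^J$ for every finite $J$.*

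An intervention may set the parents to any values, including values outside $E$. We therefore add a uniform shift $Z\in[0,1]^k$ and subtract it after decoding, as in dithered quantization (Roberts, 1962). Let $X_l=\{x:l-1\le\|x\|\le l\}$ for $l\ge1$.

**Lemma 2 (Decoding.)** *There are constants $R_l\ge l$ with the following property. For every sequence $\delta_l>0$ there is a continuous $D:\mathbb R\times[0,1]^k\to X$ such that, for all $l$ and all $x\in X_l$, the estimate $\hat x=D(S(x\oplus Z),Z)$ satisfies $\|\hat x\|\le R_l$ and $\Pr(\hat x\ne x)\le\delta_l$.*

The radii $R_l$ do not depend on the $\delta_l$. So failures can be made rarer without becoming larger, and this gives a multiplicative bound on their effect.

**Lemma 3 (Dominated Approximation.)** *Let $f:X\times\mathcal U\to\mathbb R^k$ be continuous, let $U$ be a random element of the Polish space $\mathcal U$, and let $K$ be the kernel of $f(x,U)$. Let $Z$ be independent of $U$ and let $\eta>0$. Then there are an $\mathbb N$-valued function $T$ of $U$ and a continuous $\phi$ such that $g(x)=\phi(Z,T,U,S(x\oplus Z))$ satisfies*
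$$\Pr\big(g(x)\ne f(x,U)\big)\le\eta\qquad\text{for all }x.$$
*If $K$ is positive, they can be chosen so that the kernel $M$ of $g$ also satisfies $M\le(1+\eta)K$.*

We can thus subtract most of $M$ from $K$, keep a positive remainder, and repeat. This follows the scheme of the Bernoulli factory of Keane and O'Brien (1994). To repeat it, we need a continuous structural equation for the remainder. Results of this kind go back to Blumenthal and Corson (1970), and we include a proof of the version we use.

**Lemma 4 (Continuous Sampling.)** *If $K$ is positive and weakly continuous in $x$, then there is a continuous $f:X\times(0,1)\to\mathbb R^k$ such that $f(x,U)\sim K(\cdot\mid x)$ for uniform $U$.*

## 5 Approximation and Depth

Theorem 1(a) approximates each fixed counterfactual query at width one. Approximating one individual's responses to all interventions at once is harder.

**Theorem 2 (Uniform Approximation.)** *For all $k,n\ge1$ there are a compact set $A\subset(\mathbb R^k)^n$ and a continuous $g:(\mathbb R^k)^n\to[-1,1]$ with the following property. If $m\le k(n-1)$ and $\psi_1,\dots,\psi_n:\mathbb R^k\to\mathbb R^m$ are continuous, then some $x^+,x^-\in A$ satisfy*
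$$\sum_j\psi_j(x_j^+)=\sum_j\psi_j(x_j^-),\qquad g(x^+)=1,\qquad g(x^-)=-1.$$
*Hence no function $\phi(\sum_j\psi_j(x_j))$ approximates $g$ uniformly on $A$ better than the constant $0$ does.*

Consider the equation $V_i:=g(V_{\mathrm{pa}(i)})e_1+U_i$ with $n=\Delta$. For every value of its noise, a GNN-SCM of width at most $k(\Delta-1)$ reports no difference between two interventions whose true effects differ by $2$. For $k=1$ this matches Theorem 1(b).

Syed et al. (2026) show that a lower bound for distinct $\psi_j$ is also one for Deep Sets. After rescaling $A$ into the unit cube, Theorem 2 therefore raises their bound for $n$ points in $\mathbb R^k$ from $k(n-1)$ to $k(n-1)+1$. The case $k=1$ contains the sharp bound of Wagstaff et al. (2022).

Next we show that two features of Theorem 1(a) are needed.

**Proposition 1 (Positivity and Noise Are Needed.)**

**(a)** *Every $G$ carries an SCM with additive uniform noise for which $\mathcal L_2$-equivalence requires width at least $k(\Delta-1)+1$.*

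**(b)** *If messages may not depend on the noise, then every $G$ carries a positive SCM for which $\mathcal L_2$-equivalence requires width $k\Delta$.*

Finally, we allow later messages to depend on earlier sums.

**Definition 3 (Multi-Round GNN-SCM.)** In a *multi-round* GNN-SCM, node $i$ computes
$$s^t=\sum_{j\in\mathrm{pa}(i)}\psi^t(i,W_i,j,V_j,s^1,\dots,s^{t-1})\in\mathbb R^{m_t},\qquad t=1,\dots,L,$$
and sets $V_i:=\phi(i,W_i,s^1,\dots,s^L)$. All functions are continuous. The *total width* is $\sum_t m_t$.

A stack of ordinary layers (1) has this form at node $i$ once the noise is fixed and all parents of $i$ are intervened on, because the parents then receive no messages.

**Theorem 3 (Depth Saves a Constant Factor.)**

**(a)** *Every $G$ carries an SCM, with polynomial equations and additive standard Gaussian noise, such that every multi-round GNN-SCM with the same two-world distributions has total width at least $k\lfloor\Delta/2\rfloor$.*

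**(b)** *For every SCM on $G$ there is a two-round GNN-SCM with the same noise and the same structural equations whose total width is at most $\frac23k\Delta+k+1$.*

By (a), the gap between the rungs stays linear in $\Delta$ at every depth. By (b), the exact value $k\Delta$ is specific to one round.

## 6 Worked Illustration

Consider the collider $X_1\to Y\leftarrow X_2$ with standard Gaussian roots and
$$Y:=X_1X_2^2+X_1^5X_2+X_1X_2^3+U,\qquad U\sim\mathcal N(0,1).$$
By Theorem 1(a), the single number $\psi^*(1,x_1+Z)+\psi^*(2,x_2+Z)$ and the node's own noise suffice to sample $Y$ exactly under every $do(x_1,x_2)$.

Exact counterfactuals at width one would make the polynomial a function of some continuous sum $\psi_1(x_1)+\psi_2(x_2)$. That sum agrees at two antipodal points $\pm z$ of the unit circle. If $z$ lies on neither axis, the polynomial differs at these points by $2z_1z_2^2\ne0$. If $z=(0,\pm1)$, then $\psi_2(1)=\psi_2(-1)$, yet the polynomial differs at $(1,1)$ and $(1,-1)$. If $z=(\pm1,0)$, the same argument applies to $(1,1)$ and $(-1,1)$. So width two is needed.

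## 7 Conclusions and Future Work

We determined the optimal width of the GNN-SCM conversion for positive SCMs. It is one for interventions and $k\Delta$ for counterfactuals (Thm. 1). Bounds linear in $\Delta$ persist under uniform approximation (Thm. 2) and at any depth (Thm. 3).

These results concern representation, not learning. The function $\psi^*$ comes from a category argument, and we give no modulus of continuity for it or for the readout. It would be useful to know the trade-off between width and Lipschitz constants. Two gaps also remain. For $k>1$, the optimal width for uniform approximation lies between $k(\Delta-1)+1$ and $k\Delta$. For many rounds, the optimal leading constant lies between $1/2$ and $2/3$.

## References

- E. Bareinboim, J. Correa, D. Ibeling, T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, ACM, 2022.
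- C. Bessaga, A. Pełczyński. *Selected Topics in Infinite-Dimensional Topology*. PWN, 1975.
- P. Blagojević, B. Bukh, R. Karasev. Turán numbers for $K_{s,t}$-free graphs: topological obstructions and algebraic constructions. *Israel J. Math.*, 2013.
- P. Blagojević, W. Lück, G. Ziegler. Equivariant topology of configuration spaces. *J. Topology*, 2015. arXiv:1207.2852.
- R. Blumenthal, H. Corson. On continuous collections of measures. *Ann. Inst. Fourier*, 1970.
- R. C. Buck. Nomographic functions are nowhere dense. *Proc. AMS*, 1982.
- S. M. Emadi. The causal description gap: information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177, 2026.
- Z. Feng, P. Gartside. On Hilbert's 13th problem. arXiv:0909.4561, 2009.
- J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory*, 1975.
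- M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- S. Milne. Peano curves and smoothness of functions. *Adv. Math.*, 1980.
- T. Orujlu, J. Matelsky, M. Butz, C. Wu, K. Kording. Partially observed structural causal models. arXiv:2605.03268, 2026.
- J. Pearl. *Causality*. Cambridge University Press, 2009.
- L. Roberts. Picture coding using pseudo-random noise. *IRE Trans. Inf. Theory*, 1962.
- P. Sánchez-Martín, M. Rateike, I. Valera. VACA: design of variational graph autoencoders for interventional and counterfactual queries. arXiv:2110.14690, 2021.
- A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
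- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.
- K. Xia, K.-Z. Lee, Y. Bengio, E. Bareinboim. The causal-neural connection: expressiveness, learnability, and inference. *NeurIPS*, 2021.
- K. Xia, Y. Pan, E. Bareinboim. Neural causal models for counterfactual identification and estimation. *ICLR*, 2023.
- M. Zečević, D. S. Dhami, P. Veličković, K. Kersting. Relating graph neural networks to structural causal models. arXiv:2109.04173, 2021.

## Appendix A: Proofs

### A.1 Proofs for Lemmas 1–4

**Proof of Lemma 1.** By inner regularity, choose increasing compact sets $E_t\subset(\mathbb R\setminus\mathbb Q)^k$ whose union has full measure. Each $E_t$ is totally disconnected. It therefore splits into finitely many disjoint compact pieces of arbitrarily small diameter.

Let $\mathcal B$ be the Banach space of bounded continuous functions on $\mathbb N\times\mathbb R^k$. For $b\in\mathcal B$ put $\psi_b(j,v)=|v|+b(j,v)$. For finite $J$ and $t\ge1$, let $O_{J,t}$ be the set of $b$ such that
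$$\sum_{j\in J}\psi_b(j,x_j)\ne\sum_{j\in J}\psi_b(j,x'_j)\quad\text{whenever }x,x'\in E_t^J\text{ and }\max_j|x_j-x_j'|\ge1/t .$$
These pairs $(x,x')$ form a compact set, so $O_{J,t}$ is open.

To see that it is dense, fix $b$ and $\delta>0$. Split $E_t$ into finitely many disjoint compact pieces $P$ of diameter less than $1/t$, on each of which every $\psi_b(j,\cdot)$, $j\in J$, varies by less than $\delta$. Choose numbers $c_{j,P}$, linearly independent over $\mathbb Q$, with $|c_{j,P}-\psi_b(j,\cdot)|\le2\delta$ on $P$. By Tietze's theorem there is $b'$ with $\|b'-b\|_\infty\le2\delta$ and $\psi_{b'}(j,\cdot)=c_{j,P}$ on $P$. For $x\in E_t^J$, the sum $\sum_j\psi_{b'}(j,x_j)$ then determines the piece containing each $x_j$. Hence $b'\in O_{J,t}$.

By Baire's theorem some $b$ lies in all of the countably many sets $O_{J,t}$. Take $\psi^*=\psi_b+\|b\|_\infty$. Any two distinct points of $E^J$ form one of the pairs above for large $t$, so $S$ is injective on $E^J$. ∎

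**Proof of Lemma 2.** Let $n=|J|$ and
$$R_l=1+n\sqrt k+\max\{S(x\oplus z):\|x\|\le l,\ z\in[0,1]^k\}.$$
Since $S(x)\ge\|x\|$, we have $R_l\ge l$. Given $(\delta_l)$, choose $t_l$ with $\lambda(B_{l+\sqrt k}\setminus E_{t_l})\le\delta_l/n$, and set
$$C=\bigcup_{l\ge1}\Big(\{x\oplus z:x\in X_l,\ z\in[0,1]^k\}\cap E_{t_l}^J\Big).$$
This is a locally finite union of compact sets, so it is closed. On $C$ the map $S$ is injective by Lemma 1, and proper because $S(x)\ge\|x\|$. It is thus a homeomorphism onto a closed subset of $\mathbb R$.

By Tietze's theorem its inverse extends to a continuous $D_0:\mathbb R\to X$. On $S(C)$ we have $\|D_0(s)\|\le s$. Multiplying $D_0(s)$ by $(|s|+1)/\max(|s|+1,\|D_0(s)\|)$ therefore changes nothing on $S(C)$, and it ensures $\|D_0(s)\|\le|s|+1$ everywhere.

Put $D(s,z)=D_0(s)\oplus(-z)$. For $x\in X_l$ this gives $\|\hat x\|\le R_l$. Moreover $\hat x=x$ whenever $x\oplus Z\in C$. This fails only if $x_j+Z\notin E_{t_l}$ for some $j$, which has probability at most $\delta_l$. ∎

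**Proof of Lemma 3.** The law of $U$ is tight, so there are nonempty compact sets $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ whose union contains $U$ almost surely. Let $T$ be the least $t$ with $U\in\Gamma_t$, and set $T=1$ on the remaining null event. The sets
$$Y_{t,l}=f\big(\{\|x\|\le R_l\}\times\Gamma_t\big)$$
are compact. If $K$ is positive, Definition 2 gives constants $c_{t,l}\ge1$ such that
$$K(A\cap Y_{t,l}\mid x')\le c_{t,l}\,K(A\mid x)\qquad\text{for all Borel }A\text{ and }\|x\|,\|x'\|\le R_l.\tag{2}$$
Otherwise set $c_{t,l}=1$.

For each $t$, let $D_t$ be the decoder of Lemma 2 for the sequence $\delta_{t,l}=\eta2^{-t}/c_{t,l}$, and let $\hat x_t$ be its estimate. Define the continuous function
$$\phi(z,t,u,s)=f(D_t(s,z),u),$$
so that $g(x)=f(\hat x_T,U)$. For $x\in X_l$ we get $\Pr(g(x)\ne f(x,U))\le\sum_t\delta_{t,l}\le\eta$.

Now let $K$ be positive and $x\in X_l$. For Borel $A$,
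$$M(A\mid x)\le K(A\mid x)+\sum_{t\ge1}\Pr\big(\hat x_t\ne x,\ T=t,\ f(\hat x_t,U)\in A\big).$$
Condition on $Z$. This fixes $\hat x_t$, which has norm at most $R_l$, and leaves the law of $U$ unchanged. On the event $T=t$ we have $f(\hat x_t,U)\in Y_{t,l}$ almost surely. By (2), the $t$-th term is therefore at most $\delta_{t,l}c_{t,l}K(A\mid x)=\eta2^{-t}K(A\mid x)$. Summing over $t$ gives $M\le(1+\eta)K$. ∎

**Proof of Lemma 4.** We first show that $x\mapsto\int h\,dK(\cdot\mid x)$ is continuous for every Borel $h$ with $|h|\le1$. Let $x^{(q)}\to x$ and $\delta>0$. By weak convergence, there is a ball $B$ outside which all the measures $K(\cdot\mid x^{(q)})$ and $K(\cdot\mid x)$ have mass at most $\delta$. On $B$ they are all at most $c\lambda$ for some $c$. Choose a continuous $h'$ with $|h'|\le1$ and $\int_B|h-h'|\,d\lambda\le\delta/c$. Replacing $h$ by $h'$ changes each integral by at most $3\delta$, and the integrals of $h'$ converge. This proves the claim.

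A Peano curve gives a continuous surjection $[0,1]\to[-1,1]^k$ that carries Lebesgue measure to the uniform law (Milne, 1980). Start at a preimage of the origin and run at constant speed to $1$, then to $0$, then back to the start. This covers $[0,1]$ twice, so it yields a curve $\pi$ with the same property and $\pi(0)=\pi(1)=0$. Define the continuous curve $\gamma:[0,\infty)\to\mathbb R^k$ by $\gamma(l-1+t)=l\,\pi(t)$ for integers $l\ge1$ and $t\in[0,1]$.

Let $\Theta$ have density $2^{-l}$ on $[l-1,l)$. The law of $\gamma(\Theta)$ has the same null sets as $\lambda$, and hence as each $K(\cdot\mid x)$. Let $\kappa(\cdot\mid y)$ be a regular conditional law of $\Theta$ given $\gamma(\Theta)=y$, and put
$$\tilde K(\cdot\mid x)=\int\kappa(\cdot\mid y)\,K(dy\mid x).$$
Then $\gamma$ carries $\tilde K(\cdot\mid x)$ to $K(\cdot\mid x)$, and $\tilde K(\cdot\mid x)$ has the same null sets as the law of $\Theta$. So its distribution function $F_x(t)$ is continuous and strictly increasing in $t\ge0$. By the first paragraph it is also continuous in $x$ for each $t$.

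Inequalities $F_x(t_1)<u<F_x(t_2)$ thus persist under small changes of $(x,u)$. Hence $F_x^{-1}(u)$ is jointly continuous, and we take $f(x,u)=\gamma(F_x^{-1}(u))$. ∎

### A.2 Proofs for Theorem 1(a) and (b)

**Proof of (a).** Let $\alpha=\min(\varepsilon/(2d),1/2)$. A root node keeps its equation and its noise. Fix any other node $i$ and let $J=\mathrm{pa}(i)$.

We construct positive kernels $K^{(q)}$, $q\ge0$, each realized by a continuous equation $f^{(q)}(x,U^{(q)})$. Start with $K^{(0)}=K_i$, $f^{(0)}=f_i$ and $U^{(0)}=U_i$. Given stage $q$, Lemma 3 with $\eta=\alpha/2$ yields $T^{(q)}$, $\phi^{(q)}$ and a kernel $M^{(q)}\le(1+\alpha/2)K^{(q)}$. Define
$$K^{(q+1)}=\frac{K^{(q)}-(1-\alpha)M^{(q)}}{\alpha}.$$
This has total mass one. Since $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$, it satisfies
$$\tfrac12K^{(q)}\le K^{(q+1)}\le\tfrac1\alpha K^{(q)},$$
so it is a positive kernel. It is weakly continuous, because $K^{(q)}$ and $M^{(q)}$ come from continuous equations. Lemma 4 supplies $f^{(q+1)}$, with a fresh uniform noise $U^{(q+1)}$.

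Unrolling the recursion gives $K_i=\sum_{q<N}(1-\alpha)\alpha^qM^{(q)}+\alpha^NK^{(N)}$ for every $N$. Letting $N\to\infty$,
$$K_i=\sum_{q\ge0}(1-\alpha)\alpha^qM^{(q)}.\tag{3}$$

Let $Q$ have law $\Pr(Q=q)=(1-\alpha)\alpha^q$. Take $Q$, $Z_i$ and all the $U^{(q)}$ independent, also across nodes. The noise $W_i=(Z_i,Q,(T^{(q)},U^{(q)})_{q\ge0})$ lies in a countable product of Polish spaces, which is Polish. Set
$$\phi(i,W_i,s)=\phi^{(Q)}(Z_i,T^{(Q)},U^{(Q)},s).$$
This is continuous because $Q$ is discrete. The sum of the messages at node $i$ is $S(V_{\mathrm{pa}(i)}\oplus Z_i)$, so by (3) the node has kernel $K_i$. This proves $\mathcal L_2$-equivalence.

The two models are coupled, since $U_i$ is a component of $W_i$. Fix an intervention and let $V$ be the solution of $\mathfrak C$ under it. For a node $i$ that is not intervened on, $V_{\mathrm{pa}(i)}$ is independent of $W_i$. The two equations of node $i$, evaluated at $V_{\mathrm{pa}(i)}$, therefore disagree with probability at most $\Pr(Q\ne0)+\alpha/2\le2\alpha$. If they agree at every such node, the two solutions coincide, by induction along a topological order. So the solutions differ with probability at most $2d\alpha\le\varepsilon$. A union bound over $r$ interventions gives the total variation bound.

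Without positivity, take $Q=0$ and use only the first assertion of Lemma 3. The coupling argument is unchanged. ∎

**Proof of (b).** View $\mathbb R^{k\Delta}$ as $\Delta$ slots. If $j$ is the $l$-th parent of $i$, let $\psi(i,u,j,v)$ hold $v$ in slot $l$ and zero elsewhere. The sum then lists $V_{\mathrm{pa}(i)}$, and $\phi(i,u,\cdot)$ applies $f_i(\cdot,u)$ to that list. ∎

### A.3 Proof for Theorem 1(c)

Fix a node $i$ with $n=\Delta$ parents. For a continuous $P:(\mathbb R^k)^n\to\mathbb R^k$, let $\mathfrak C_P$ be the SCM with $V_i:=P(V_{\mathrm{pa}(i)})+U_i$, in which every other variable is the sum of its parents and its noise. All noises are standard Gaussian, so $\mathfrak C_P$ is positive.

**Lemma 5 (Two Worlds Fix the Equation.)** *Suppose an SCM on $G$, with equation $h(x,W_i)$ at node $i$, has the two-world distributions of $\mathfrak C_P$. Then $h(\cdot,w)-P$ is constant for some $w$.*

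*Proof.* Compare the interventions that set the parents of $i$ to $x$ and to $0$. In $\mathfrak C_P$ the two values of $V_i$ differ by exactly $P(x)-P(0)$. So for each $x$ we have $h(x,W_i)-h(0,W_i)=P(x)-P(0)$ almost surely. Some $w$ satisfies this for all rational $x$ at once, and then for all $x$ by continuity. ∎

Let $I_j\subseteq\{1,\dots,kn\}$ index the coordinates of block $j$, and let $t_j$ be the first coordinate of $x_j$. Define the polynomial map
$$P(x)=x_1\prod_{j=2}^n|x_j|^2+e_1\sum_{j=1}^n\sum_{a\notin I_j}\xi_a\,t_j^{2a+1}.\tag{4}$$
The first term is odd in $x$ and the second is even.

Suppose a GNN-SCM of width $m<kn$ has the two-world distributions of $\mathfrak C_P$. By Lemma 5 there is a continuous map $F(x)=\sum_j\psi_j(x_j)\in\mathbb R^m$ such that $F(x)=F(x')$ implies $P(x)=P(x')$. By Borsuk–Ulam on $S^{kn-1}$, some $z\ne0$ has $F(z)=F(-z)$.

*Case 1: every block of $z$ is nonzero.* Then $P(z)-P(-z)=2z_1\prod_{j\ge2}|z_j|^2\ne0$, a contradiction.

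*Case 2: $z_j=0$ for some $j$.* Let $z^\pm(\tau)$ be $\pm z$ with block $j$ replaced by $\tau e_1$. Both values of $F$ change by $\psi_j(\tau e_1)-\psi_j(0)$, so $F(z^+(\tau))=F(z^-(\tau))$. Hence $P(z^+(\tau))-P(z^-(\tau))$ is the zero polynomial in $\tau$.

In (4), the first term has degree at most two in $\tau$. The summands whose outer index differs from $j$ have degree at most one. So the part of degree at least three is
$$2e_1\sum_{a\notin I_j}\xi_a(z)\,\tau^{2a+1}.$$
Since $z\ne0$ and $z_j=0$, one of these coefficients is nonzero. This is again a contradiction. ∎

### A.4 Proofs for Theorem 2 and Proposition 1

**Proof of Theorem 2.** We construct disjoint compact sets $A^+$ and $A^-$ such that every continuous $F(x)=\sum_j\psi_j(x_j)\in\mathbb R^m$ takes a common value on them. Then $A=A^+\cup A^-$ works, with any continuous $g$ into $[-1,1]$ that equals $\pm1$ on $A^\pm$.

*The sets.* Let $\mathcal N$ be a finite $\frac12$-net of $B_2$. For $1\le l\le n$ and $c\in\mathcal N$, choose distinct points $\omega_{l,c}\in\mathbb R^k\setminus B_2$. For $j\ne l$ define
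$$C_{j,l,c}=\{x:\ x_j=\omega_{l,c},\ \ x_{j'}\in B_2\text{ for }j'\ne j\}.$$
These compact sets are disjoint from each other and from $(B_2)^n$. Indeed, a point of $C_{j,l,c}$ has exactly one block outside $B_2$, and that block determines $(j,l,c)$. So the following compact sets are disjoint:
$$A^+=\{x\in(B_2)^n:\|x\|\ge n+1\}\ \cup\ \bigcup_{j,l,c}\{x\in C_{j,l,c}:|x_l-c|\le\tfrac12\},$$
$$A^-=\{x\in(B_2)^n:\|x\|\le n-1\}\ \cup\ \bigcup_{j,l,c}\{x\in C_{j,l,c}:|x_l-c|\ge\tfrac32\}.$$

*The sphere.* Let
$$\Sigma=\{z\in(\mathbb R^k)^{n-1}\times\mathbb Re_1:\ \max_j|z_j|=2\}.$$
Radial projection identifies $\Sigma$ with $S^{k(n-1)}$ and respects antipodes. For $z\in\Sigma$ put
$$r_j=\max(|z_j|-1,0),\quad\theta_j=z_j/|z_j|,\quad\mu=\min(1,|z_1|,\dots,|z_n|),\quad\sigma=\operatorname{sgn}\langle z_n,e_1\rangle,$$
with $\theta_j=0$ if $z_j=0$. Note that $\max_jr_j=1$. Define $x(z)\in(B_2)^n$ by
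$$x_j(z)=(\mu\sigma+r_j)\theta_j,\qquad\text{so that}\qquad x_j(-z)=(\mu\sigma-r_j)\theta_j.$$
This map is continuous, because $\mu$ vanishes wherever $\sigma$ or some $\theta_j$ is discontinuous, and $r_j$ vanishes near $z_j=0$. By Borsuk–Ulam, some $z\in\Sigma$ has $F(x(z))=F(x(-z))$.

*Case 1: all $r_j>0$.* Then $\mu=1$. Replacing $z$ by $-z$ if necessary, we may assume $\sigma=1$. Thus $\|x(\pm z)\|=n\pm\sum_jr_j$, and so $x(\pm z)\in A^\pm$.

*Case 2: $r_j=0$ for some $j$.* Then $x_j(z)=x_j(-z)$. Choose $l$ with $r_l=1$, so that $l\ne j$ and $|x_l(z)-x_l(-z)|=2$. Choose $c\in\mathcal N$ within $\frac12$ of $x_l(z)$. Then $|x_l(-z)-c|\ge\frac32$. Replace the common block $j$ of $x(z)$ and $x(-z)$ by $\omega_{l,c}$. The two values of $F$ remain equal, and the new points lie in $A^+$ and $A^-$ respectively. ∎

**Proof of Proposition 1.** Fix a node $i$ with $n=\Delta$ parents.

(a) Take $\mathfrak C_P$ with $P=2g\,e_1$, where $g$ is from Theorem 2, but with all noises uniform on $[-1,1]^k$. Let $h(x,W_i)$ be the first coordinate of the equation of node $i$ in an $\mathcal L_2$-equivalent GNN-SCM. For each $x$ we have $|h(x,W_i)-2g(x)|\le1$ almost surely. As in Lemma 5, some $w$ satisfies this for all $x$. If the width were at most $k(n-1)$, Theorem 2 would give $x^\pm$ with
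$$1\le h(x^+,w)=h(x^-,w)\le-1,$$
which is impossible.

(b) Give node $i$ the kernel with density proportional to $\exp\big(\sum_{a=1}^{kn}\xi_a\cos(ay_1)-|y|^2\big)$, and let the other nodes be as in $\mathfrak C_P$. This kernel is positive and weakly continuous, so Lemma 4 realizes it by a continuous equation. Distinct $x$ give distinct laws, because the constant function and the cosines are linearly independent. If the messages ignore the noise and the width is less than $kn$, Borsuk–Ulam gives two distinct parent values with the same sum. The GNN-SCM assigns them the same law, a contradiction. ∎

### A.5 Proof for Theorem 3

The lower bound forces a large grid into one level set. Blagojević et al. (2013) use configuration spaces in a similar way to find grids in hypersurfaces.

Let $p$ be an odd prime. Let $\mathrm{Conf}$ be the space of ordered $p$-tuples of distinct points of $\mathbb R^a$, on which $\mathbb Z_p$ acts freely by cyclic shifts. We use the following result (Blagojević et al., 2015, Theorem 6.1).

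> For $a\ge2$, the natural map $H^q(B\mathbb Z_p;\mathbb F_p)\to H^q(\mathrm{Conf}/\mathbb Z_p;\mathbb F_p)$ is injective for $q\le(a-1)(p-1)$.

**Proof of (a).** Let $a=k\lfloor\Delta/2\rfloor$. We may assume $a\ge1$. Fix a prime $p>2a$. A *grid* is a set $\{x^1,\dots,x^p\}\times\{y^1,\dots,y^p\}\subset\mathbb R^a\times\mathbb R^a$ with the $x^u$ distinct and the $y^v$ distinct.

*Step 1: a polynomial that is constant on no grid.* Let $\Pi$ be the space of real polynomials of degree less than $p$ in $x$ and less than $p$ in $y$. By interpolation, evaluation on any grid maps $\Pi$ onto $\mathbb R^{p\times p}$. Being constant on a given grid is therefore a linear condition of codimension $p^2-1$. The pairs consisting of an ordered grid and a polynomial constant on it form a smooth manifold of dimension
$$2ap+\dim\Pi-(p^2-1)<\dim\Pi .$$
Its projection to $\Pi$ has measure zero. So some $H\in\Pi$ is constant on no grid.

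At a node with $\Delta$ parents, let $x$ and $y$ collect the values of two disjoint groups of $\lfloor\Delta/2\rfloor$ parents. Consider $\mathfrak C_P$ with $P=H(x,y)e_1$. If one parent is left over, add its value to $P$ and hold it at $0$ below.

Suppose a multi-round GNN-SCM of total width $m\le a-1$ has the same two-world distributions. Fix the noise value given by Lemma 5, and split the rounds into scalar ones. Then $H(x,y)$ is a function of the sums $s=(s^1,\dots,s^m)$, where
$$s^t=\alpha_t(x;s^{<t})+\beta_t(y;s^{<t})$$
with continuous $\alpha_t,\beta_t$. Since $H$ is not constant, $m\ge1$ and hence $a\ge2$. We reach a contradiction by finding a grid on which $s$ is constant.

*Step 2: a test map.* For a grid, define recursively
$$\bar s^t=\frac1p\sum_u\alpha_t(x^u;\bar s^{<t})+\frac1p\sum_v\beta_t(y^v;\bar s^{<t}).$$
These numbers depend continuously on the grid and are invariant under permuting the $x^u$ or the $y^v$. Let $\Omega\subset\mathbb R^p$ be the subspace of vectors with zero sum. For each $t$, subtract their means from the vectors $(\alpha_t(x^u;\bar s^{<t}))_u$ and $(\beta_t(y^v;\bar s^{<t}))_v$. This defines a continuous $(\mathbb Z_p\times\mathbb Z_p)$-equivariant map
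$$\mathrm{Conf}\times\mathrm{Conf}\to\Omega^m\times\Omega^m.\tag{5}$$
At a zero of (5), all these vectors are constant. Induction on $t$ then shows that $s^t=\bar s^t$ at every point $(x^u,y^v)$ of the grid.

*Step 3: the map (5) has a zero.* The representation $\Omega$ is a sum of $(p-1)/2$ nontrivial complex characters of $\mathbb Z_p$. So the Euler class of $\Omega^m$ is a nonzero multiple of a power of the degree-two polynomial generator of $H^*(B\mathbb Z_p;\mathbb F_p)$. It has degree $m(p-1)\le(a-1)(p-1)$.

By the quoted result, the bundle $(\mathrm{Conf}\times\Omega^m)/\mathbb Z_p$ over $\mathrm{Conf}/\mathbb Z_p$ has mod $p$ Euler class $e\ne0$. The product of this bundle with itself has Euler class $e\times e$, which is nonzero by the Künneth theorem. The map (5) is a section of the product bundle, so it vanishes somewhere. ∎

For the upper bound we use two known results.

> (Feng and Gartside, 2009, Theorem 3.) For each $b\ge1$ there are $\chi_{ql}\in C(\mathbb R)$ such that every function in $C(\mathbb R^b)$ equals $\sum_{q=1}^{2b+1}g_q\big(\sum_{l=1}^b\chi_{ql}(\xi_l)\big)$ for some $g_q\in C(\mathbb R)$.

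> (Bartle–Graves–Michael theorem; see Bessaga and Pełczyński, 1975, Chapter II.) A continuous linear surjection between Fréchet spaces has a continuous right inverse.

Apply the second result to the map $C(\mathbb R)^{2b+1}\to C(\mathbb R^b)$ given by the first, with locally uniform convergence on both sides. It follows that the $g_q$ can be chosen to depend continuously on the represented function.

**Proof of (b).** Consider a node whose parents have scalar coordinates $\xi_1,\dots,\xi_N$, where $1\le N\le k\Delta$. Let $b=\lfloor(N-1)/3\rfloor$, so that
$$2b+1\le N-b\le\tfrac23N+1 .$$
If $b=0$, send all coordinates in the first round. Otherwise, let the first round compute
$$s_q=\xi_{b+q}-\sum_{l=1}^b\chi_{ql}(\xi_l),\qquad q=1,\dots,N-b,$$
with $\chi_{ql}=0$ for $q>2b+1$. Each $s_q$ is a sum of terms that depend on one parent each.

The map $\xi\mapsto(\xi_1,\dots,\xi_b,s)$ is a homeomorphism of $\mathbb R^N$. So $f_i(\xi,u)=\tilde f(\xi_1,\dots,\xi_b;s,u)$ for a continuous $\tilde f$. Apply the quoted results to each of its $k$ coordinates, with $(s,u)$ as a parameter. This gives jointly continuous $\mathbb R^k$-valued functions $g_q$ with
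$$f_i(\xi,u)=\sum_{q=1}^{2b+1}g_q\Big(\sum_{l=1}^b\chi_{ql}(\xi_l);\,s,u\Big)=\sum_{q=1}^{2b+1}g_q(\xi_{b+q}-s_q;\,s,u).$$
Given $s$ and $u$, each term on the right depends on one parent. A second round of width $k$ therefore computes $f_i$. Padding the first round with zeros to a common width across nodes gives total width at most $\frac23k\Delta+1+k$. ∎
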